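# Parametrized Bandits with Binary Rewards: The Optimal Regret for Arbitrary Random Arm Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with Bernoulli rewards whose means are a logistic function of the inner product between a known attribute vector and an unknown preference vector $z$. The arms offered at each timestep form a compact set, possibly infinite, drawn independently from an arbitrary distribution. We determine the optimal order of the regret at almost every $z$. No gap, curvature, margin or diversity condition is assumed, and no logarithmic factor is lost. The optimal order is an explicit function $\Psi_T(z)$, which can be bounded, logarithmic, $T^{\alpha+o(1)}$ for any $\alpha\in(0,1/2)$, or $\sqrt T$. A single two-phase algorithm attains it without knowing the distribution or the horizon. Where $\Psi_T$ is unbounded, no consistent policy has regret $o(\Psi_T(z))$ on a set of positive measure. The algorithm explores by a fixed rule, so at almost every $z$ only the amount of exploration needs to adapt to the data.

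## I. INTRODUCTION

### A. Motivation

Jiang and Srikant [1] modeled a store that shows each customer one item and observes whether it is bought. Their Two-Phase Algorithm alternates between pulling a fixed basis of arms and pulling the arm that currently looks best. With one schedule, its regret on a finite set of arms is arbitrarily close to order $\log T$. With another, its regret on the sphere is $O(\sqrt T)$. They conjectured lower bounds for finite and infinite sets of arms which would make this simple scheme nearly optimal.

A catalog need not be finite or spherical. Items may have continuously adjustable attributes, and the stock may change between customers, an extension that [1] also proposes. This raises two questions. What is the best regret at a given preference vector for a general catalog? Does exploring with a fixed basis ever lose more than a constant factor?

We answer both questions for almost every preference vector and every distribution of compact arm sets. The answer to the second is no, for the following reason. Best arms reveal some components of the preference vector at no cost. We prove that, outside a null set, every arm costs at least a constant times the information it gives about the remaining components. A fixed basis already buys information at a constant price.

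### B. Model

At timestep $t$, the learner sees a nonempty compact subset $U_t$ of the unit ball of $\mathbb R^n$. The sets $U_t$ are independent copies of a random set $U$. We assume only that no proper subspace contains $U$ almost surely. The learner pulls $u_t\in U_t$ and receives
$$X_t\sim\mathrm{Ber}\big(f(u_t^Tz)\big),\qquad f(x)=\frac1{1+e^{-x}},$$
where $z\in\mathbb R^n$ is unknown. A deterministic $U$ gives the model of [1]. Define
$$h_U(z)=\max_{u\in U}u^Tz,\qquad h(z)=E[h_U(z)],\qquad \Delta_U(u,z)=f(h_U(z))-f(u^Tz).$$
The expected total regret is $R_T(z)=E\sum_{t\le T}\Delta_{U_t}(u_t,z)$. Policies may be randomized, and they run indefinitely. A policy is *consistent* if for every $z$ there is an $a<1$ with $R_T(z)=O(T^a)$.

The function $h$ is convex, so it is differentiable at almost every $z$. At such a point, the best arm $u^*(z)\in U$ is almost surely unique, and $\nabla h(z)=E[u^*(z)]$. Let
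$$A(z)=E[u^*(z)u^*(z)^T],\qquad S(z)=\operatorname{range}A(z),\qquad K(z)=\ker A(z).$$
Pulling best arms gives no information in the directions of $K(z)$. The cost of acting on $z$ when the truth is $z+v$ is measured by
$$F_z(v)=h(z+v)-h(z)-\nabla h(z)^Tv,\qquad \mu_z(r)=\max_{\|v\|\le r}F_z(v).$$
Our rate is $\Psi_T(z)=\Phi_T(z)+\Gamma_T(z)$, where
$$\Phi_T(z)=\min\Big\{N\ge0:\ TF_z(v)\le Ne^{N\|v\|^2}\text{ for all }v\in K(z)\Big\},$$
$$\Gamma_T(z)=1+\sum_{t\le T}\mu_z(t^{-1/2}).$$
The term $\Gamma_T$ is the cost of estimation errors in the directions that are learned for free. The term $\Phi_T$ is the cost of exploring the others. Up to absolute constants, it equals
$$\sup_{v\in K(z)\setminus\{0\}}\frac{\log\big(1+T\|v\|^2F_z(v)\big)}{\|v\|^2}.$$

### C. Prior Work

For finitely many arms, the optimal coefficient of $\log T$ is described by Lai and Robbins [2], Graves and Lai [3], and, for linear rewards, Lattimore and Szepesvári [4]. Hao *et al.* [5] treat finitely many finite arm sets. They show that the regret can be sub-logarithmic when the best arms span $\mathbb R^n$, which is our condition $K(z)=\{0\}$. Wagenmaker and Foster [6] study when such asymptotic bounds take effect.

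For general compact sets, the worst-case regret is of order $\sqrt T$ up to logarithms [7]–[9]. Wang [10] removes the logarithms for linear rewards and a fixed set. Sharper results assume a particular geometry. Abeille *et al.* [11] give locally minimax bounds for logistic rewards on the sphere, and Zhang *et al.* [12] do so for linear rewards on ellipsoids. Banerjee *et al.* [13] bound from below the exploration needed on smooth curved surfaces. Zhao and Tan [14] consider logarithmic regret on infinite sets under a sharpness condition. Forced exploration on smooth sets is analyzed in [8] and [15].

For continuously distributed arm sets, logarithmic or polylogarithmic regret is known with finitely many arms, under margin or diversity conditions [16]–[18]. Our result covers finite and infinite sets, fixed or random, without such conditions. Unlike [2]–[5], it does not identify the leading constant.

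We borrow three ideas. Lower bounds that hold outside a null set go back to Le Cam [19] and Rissanen [20]. Our Phase 2 rule minimizes a worst-case loss divided by the evidence against each parameter, as in Grünwald's e-posterior decision rule [21]. Lemma IV.5 is a variant of the standard testing inequalities in [22].

## II. SELF-SCHEDULED TWO-PHASE ALGORITHM

The algorithm keeps the epochs of [1], but lets the data determine their lengths. Theorem IV.4 will show that its regret is $O(\Psi_T(z))$ at almost every $z$. Theorem IV.10 will give the matching lower bound.

Fix a measurable rule $\Sigma$ that selects from each arm set between one and $n$ arms with the same span as the whole set. For a candidate preference vector $y$, define the scores
$$\xi_l(y)=\sum_{\text{first }l\text{ Phase 1 pulls }s}\big(X_s-f(u_s^Ty)\big)u_s,\qquad \eta_t(y)=\sum_{s<t}\big(X_s-f(u_s^Ty)\big)u_s .$$
At a Phase 2 timestep $t$ of epoch $l$, the evidence against $y$ is
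$$W_t(y)=e^{\gamma q_t(y)^2},\qquad q_t(y)=\max\Big\{\frac{\|\xi_l(y)\|}{\sqrt l},\frac{\|\eta_t(y)\|}{\sqrt t}\Big\},\qquad \gamma=10^{-3}.$$

**Algorithm 1.** For $l=1,2,\ldots$, run the following epoch.

1. *Phase 1.* Pull one uniformly random arm of $\Sigma(U_t)$.
2. *Phase 2.* At each subsequent timestep, pull an arm attaining
$$\delta_t=\min_{u\in U_t}\ \sup_{y\in\mathbb R^n}\frac{\Delta_{U_t}(u,y)}{W_t(y)},$$
and record the *charge* $\delta_t$.
3. End the epoch as soon as its charges sum to at least 1.

Since $\delta_t\le1$, the charges of an epoch sum to less than 2. Every Phase 2 pull satisfies
$$\Delta_{U_t}(u_t,y)\le\delta_tW_t(y)\quad\text{for all }y.\tag{1}$$
The evidence against the true vector is usually of order 1, so each phase of an epoch costs a constant amount of regret. The main task is to count the epochs.

**Remark II.1.** The algorithm needs no horizon, no bound on $\|z\|$, and no knowledge of the distribution of $U$. Unlike the algorithm of [1], it also learns from Phase 2 rewards and stores its history. We make no claim about its computational cost.

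## III. ANALYSIS, GEOMETRY OF THE ARM SETS

Let $D_U(u,z)=h_U(z)-u^Tz$, so that $f'(\|z\|)D_U\le\Delta_U\le D_U/4$. Given a point $z$ at which $h$ is differentiable, put
$$F_U(v)=D_U(u^*(z),z+v).$$
This random function is convex, lies between $0$ and $2\|v\|$, and has mean $F_z(v)$. We write $P_V$ for the orthogonal projection onto a subspace $V$. The components of $x$ in $S(z)$ and $K(z)$ are $x_S$ and $x_K$.

The positive constants $c,C$ may change from line to line. They may depend on $z$, the distribution of $U$, the rule $\Sigma$ and the regular set under consideration, but never on time.

**Lemma III.1.** Let $h$ be differentiable at $z$ and $y$, and let $V$ be a subspace.

(a) For all $u\in U$ and all $v$, $\ (u-u^*(z))^Tv\le D_U(u,z)+F_U(v)$.

(b) Both $F_y(x)$ and $E|(u^*(y)-u^*(z))^Tx|$ are at most $F_z(y-z+x)+F_z(y-z-x)$.

(c) $E\max_{v\in V,\|v\|\le r}F_U(v)\le2n\max_{v\in V,\|v\|\le\sqrt n\,r}F_z(v)$.

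(d) Suppose $v_0\ne0$ maximizes $F_z$ among vectors of $V$ of the same length. Then $F_z(v)\ge F_z(v_0)$ for all $v\in V$ with $v^Tv_0\ge\|v_0\|^2$.

(e) If $F_z\le M\|\cdot\|^2$, then
$$F_z(v/1.01)-100M\|w\|^2\le F_z(v+w)\le F_z(1.01v)+101M\|w\|^2.$$

*Proof:* Part (a) restates $u^T(z+v)\le h_U(z+v)$.

For (b), the functions $F_y$ and $F_z$ are nonnegative, and
$$F_y(x)+F_y(-x)=F_z(y-z+x)+F_z(y-z-x)-2F_z(y-z).$$
The second bound holds because $u^*(y)-u^*(z)$ is a subgradient of the nonnegative function $F_U$ at $y-z$.

For (c), enclose the ball in a cross-polytope with vertices of length $\sqrt n\,r$. Bound the maximum of $F_U$ by its sum over the vertices.

For (d), $v_0$ also maximizes $F_z$ over the ball. Every subgradient of $F_z|_V$ at $v_0$ is therefore a nonnegative multiple of $v_0$.

Both inequalities in (e) are convexity with weights $100/101$ and $1/101$. $\square$

Alexandrov's theorem [23] states that a convex function has a second-order Taylor expansion almost everywhere. Since $F_z(v)\le2\|v\|$, almost every $z$ satisfies $F_z\le M\|\cdot\|^2$ for some $M$.

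Call a compact set $\mathcal E$ *regular* if $h$ is differentiable at its points, $A$ has constant rank on it, and some $M\ge1$ satisfies
$$F_z\le M\|\cdot\|^2,\qquad A(z)\succeq P_{S(z)}/M\qquad\text{for all }z\in\mathcal E.$$
Every measurable set is a countable union of regular sets and a null set.

For $y,z\in\mathcal E$, apply Lemma III.1(b) with $\|x\|=\|y-z\|$ and rescale. This gives
$$E|(u^*(y)-u^*(z))^Tx|\le4M\|y-z\|\,\|x\|.\tag{2}$$
Hence $\|A(y)-A(z)\|\le8M\|y-z\|$, and
$$\|P_{S(y)}v\|\le M\|A(y)v\|\le8M^2\|y-z\|\,\|v\|\qquad\text{for }v\in K(z).\tag{3}$$
In particular, $P_{S(z)}$ and $P_{K(z)}$ are Lipschitz on $\mathcal E$.

We will need points of $\mathcal E$ close to the plane $z+K(z)$. This plane usually has measure zero and turns as $z$ varies, so Lebesgue's density theorem does not apply directly. The next lemma gives two substitutes. The first holds at all small scales but leaves the plane slightly. The second stays in the plane but holds only at selected scales.

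**Lemma III.2.** Let $\mathcal E$ be regular, with $K(z)\neq\{0\}$ on it. There is a sequence $r_j\to0$ such that almost every $z\in\mathcal E$ has both of the following properties.

(a) Consider the vectors $v\in K(z)$ for which some $w\in S(z)$ satisfies
$$z+v+w\in\mathcal E,\qquad\|w\|\le4MF_z(1.01v).$$
They form a set of density one at the origin of $K(z)$.

(b) The fraction of $\{v\in K(z):\|v\|\le r_j\}$ on which $z+v\in\mathcal E$ tends to one.

*Proof:* (a) By subdividing, we may assume that $\mathcal E$ has diameter at most $1/(100M^2)$. Fix $z_0\in\mathcal E$, write $K_0=K(z_0)$, and define
$$\Theta(y)=P_{K_0}y+E[h_U(y)u^*(z_0)],\qquad J_z=P_{K_0}+E[u^*(z_0)u^*(z)^T].$$
For $y,z\in\mathcal E$,
$$\|\Theta(y)-\Theta(z)-J_z(y-z)\|\le F_z(y-z).\tag{4}$$
We have $\|J_{z_0}^{-1}\|\le M$, and $J_z$ is $4M$-Lipschitz in $z$ by (2). Thus $\Theta$ is bi-Lipschitz on $\mathcal E$. Moreover, each $J_z$ is invertible and maps $K(z)$ onto $K_0$.

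Apply Fubini's theorem and the density theorem to the slices of $\Theta(\mathcal E)$ parallel to $K_0$. Since $\Theta^{-1}$ preserves null sets, for almost every $z\in\mathcal E$ the set
$$\mathcal X=\{x\in K(z):\Theta(z)+J_zx\in\Theta(\mathcal E)\}$$
has density one at the origin. For $x\in\mathcal X$, write the corresponding point of $\mathcal E$ as $z+v(x)+w(x)$, with $v(x)\in K(z)$ and $w(x)\in S(z)$.

By (4) and the Lipschitz property of $J$, the map $v(x)+w(x)-x$ is $O(r)$-Lipschitz on $\mathcal X\cap\{\|x\|\le r\}$. It also vanishes at $0$. So $v(\cdot)$ changes lengths and volumes there by a factor $1+O(r)$, and its image has density one at the origin.

Finally, the $S(z_0)$-component of (4) gives
$$\|E[u^*(z_0)u^*(z)^T]w\|\le F_z(v+w).$$
By (2), the left side is at least $\|w\|/(2M)$. Apply Lemma III.1(e) on the right, and absorb the term $101M\|w\|^2$ for small $x$.

(b) For small $x\in\mathbb R^n$, the map $z\mapsto z+P_{K(z)}x$ on $\mathcal E$ has a 2-Lipschitz inverse. The points that it sends outside $\mathcal E$ therefore have measure at most
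$$2^n\operatorname{vol}\{y\notin\mathcal E:\operatorname{dist}(y,\mathcal E)\le\|x\|\}.$$
This tends to zero with $x$, because $\mathcal E$ is compact. Now average over $\|x\|\le2r$. The law of $P_{K(z)}x$ dominates a constant multiple of the uniform law on the $r$-ball of $K(z)$. Hence the fraction of that ball on which $z+v\notin\mathcal E$ tends to zero in $L^1(\mathcal E)$. It does so almost everywhere along some sequence $r_j$. $\square$

The next lemma is the reason a fixed exploration rule suffices.

**Lemma III.3.** For almost every $z$ there is a $C$ such that, almost surely,
$$\|P_{K(z)}u\|^2\le C\,D_U(u,z)\qquad\text{for all }u\in U.\tag{5}$$

*Proof:* We may assume that $K(z)\ne\{0\}$ and that Lemma III.2(a) holds at $z$. Take a countable dense subset of the vectors $v$ supplied there with $\|v\|\le1$. For each, let $y=z+v+w\in\mathcal E$, where $\|w\|\le C\|v\|^2$.

Almost surely $u^*(y)\in S(y)$, so $|u^*(y)^Tv|\le C\|v\|^2$ by (3). For every $u\in U$,
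$$u^Ty\le u^*(y)^Ty\le h_U(z)+u^*(y)^T(v+w).$$
Consequently $u^Tv\le D_U(u,z)+C\|v\|^2$.

Suppose $u_K\ne0$. For every $r$ below a fixed threshold, one of the chosen vectors $v$ lies within $r/2$ of $ru_K/\|u_K\|$. Thus
$$\tfrac12r\|u_K\|\le D_U(u,z)+Cr^2.$$
Take $r$ to be a small constant times $\|u_K\|$. $\square$

Call $z$ *typical* if $h$ has a second-order expansion there and (5) holds. Almost every $z$ is typical. Call $z$ *gapped* if $K(z)\neq\{0\}$ and $F_z$ vanishes near the origin of $K(z)$.

**Lemma III.4.** Suppose $F_z\le M\|\cdot\|^2$ and $T\ge2$. Then
$$\Gamma_T\le C\log T,\qquad \Phi_T\le\sqrt{MT},\qquad \Phi_{2T}\le2\Phi_T.$$
If $K(z)\ne\{0\}$, then $\Phi_T\ge c\log T$, so $\Psi_T\asymp\Phi_T$. If $z$ is gapped, then $\Psi_T\asymp\log T$.

*Proof:* The upper bounds, including the one for gapped $z$, follow from the definitions and $e^x\ge x$. If $F_z$ vanished on all of $K(z)$, then Lemma III.1(a) would force $U\subseteq S(z)$ almost surely, contrary to our assumption. So some $v\in K(z)$ has $F_z(v)>0$, and this $v$ gives $\Phi_T\ge c\log T$. $\square$

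## IV. ANALYSIS, REGRET

### A. Upper-bound Results

Fix the true vector $z$. Let $l_t$ be the epoch containing timestep $t$, and let $L=l_T$. Define
$$G_t=\sum_{s\le t}D_{U_s}(u_s,z),\qquad Y_l=\frac{\|\xi_l(z)\|}{\sqrt l},\qquad Z_t=\frac{\|\eta_t(z)\|}{\sqrt t}.$$
For typical $z$, also let $F_t^*(r)=\max_{\|v\|\le r}F_{U_t}(v)$. We write $\|\cdot\|_p$ for the $L^p$ norm, and $E_t$ for expectation given the history before $U_t$ is revealed.

The decision to explore is made before the arm set is seen, so the Phase 1 observations are i.i.d. If there are only finitely many, extend them by independent copies.

Besides Hoeffding's inequality, we use three martingale bounds.

- A martingale in $\mathbb R^n$ that starts at $0$ and has increments of norm at most 1 reaches norm $x$ within $m$ steps with probability at most $2e^{-x^2/(2m)}$ [24].
- For such a martingale in $\mathbb R$, the probability of reaching $x$ with predictable variation at most $s$ is at most $e^{-x^2/(2s+2x)}$ [25].
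- If $V_t\in[0,1]$ is adapted, then $\exp(\sum V_t-2\sum E_tV_t)$ is a supermartingale. Hence, for some $\zeta\ge0$,
$$\sum_{t\le T}V_t\le2\sum_{t\le T}E_tV_t+\zeta,\qquad P(\zeta>x)\le e^{-x}.\tag{6}$$

We also use the monotonicity of the scores. Let $e$ be a unit vector, and suppose that the arms entering $\eta_t$ satisfy $\sum_s(u_s^Te)^2\ge\lambda$. Since $f$ is increasing and $f'$ is bounded below on bounded sets,
$$e^T\big(\eta_t(z)-\eta_t(z+re)\big)\ge c\lambda\min\{r,1\}.\tag{7}$$
The same holds for $\xi_l$.

The second-moment matrix of a Phase 1 arm is positive definite. Call epoch $l$ *good* if the empirical second-moment matrix of the first $l$ such arms is at least half of it. Epoch $l$ is bad with probability at most $Ce^{-cl}$. In a good epoch, (7) gives
$$\min\{\|v\|,1\}\le C\,\frac{q_t(z+v)+Y_l}{\sqrt l}.\tag{8}$$

For typical $z$, call timestep $t$ *good* if $t$ exceeds a sufficiently large constant and
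$$l_t\le t^{0.7},\qquad G_{t-1}\le Ct^{0.8},\qquad Z_t\le10\sqrt{\log t},$$
$$\|P_{K(z)}\eta_t(z)\|\le\sqrt t,\qquad\Big\|\sum_{s<t}u_su_s^T-tA(z)\Big\|\le Ct^{0.9}.$$
This event is determined before $U_t$ is revealed. Let $\sigma$ be the total number of bad epochs and bad timesteps.

**Lemma IV.1.** Algorithm 1 is consistent. If $z$ is typical, then $\|\sigma\|_{40}<\infty$.

*Proof:* First let $z$ be arbitrary. With probability $1-O(t^{-49})$, all $Y_l$ and $Z_s$ with indices at most $t$ are at most $10\sqrt{\log t}$, and every epoch $l\ge\sqrt t$ is good. Work on this event.

A best arm for $z$ has regret at most $\min\{\|v\|,1\}$ under $z+v$. By (8), each charge incurred by time $t$ in an epoch $l\ge\sqrt t$ is at most $C\sqrt{(\log t)/l}$. Completing the epochs between $t^{0.7}/2$ and $t^{0.7}$ would then take at least $ct^{1.05}/\sqrt{\log t}$ timesteps. Thus $l_t\le t^{0.7}$ for large $t$. Also $W_s(z)\le t^{0.1}$ for $s\le t$, so (1) gives $G_t\le Ct^{0.8}$. This proves consistency.

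Now let $z$ be typical. By (5), each coordinate of $P_{K(z)}\eta_t(z)$ has predictable variation at most $CG_{t-1}$, where we condition on each arm before its reward. The fourth condition for a good timestep therefore fails with additional probability at most $Ce^{-ct^{0.2}}$.

For the fifth condition, let $u_s^*$ be the best arm in $U_s$. Lemma III.1(a) gives
$$r\|u_s-u_s^*\|\le D_{U_s}(u_s,z)+F_s^*(r).$$
Take $r=t^{-0.1}$. By Lemma III.1(c) and Hoeffding's inequality, except with probability $Ce^{-ct^{0.2}}$,
$$\sum_{s<t}F_s^*(r)\le Ct^{0.8},\qquad\Big\|\sum_{s<t}u_s^*u_s^{*T}-tA(z)\Big\|\le t^{0.6}.$$
Then $\sum_{s<t}\|u_s-u_s^*\|\le Ct^{0.9}$, and the fifth condition follows. So timestep $t$ is bad with probability $O(t^{-49})$, and $P(\sigma>m)=O(m^{-48})$. $\square$

**Lemma IV.2.** For typical $z$ and each $T$, there is a random variable $B\ge0$ with $\|B\|_{40}\le C\Gamma_T$ such that
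$$G_t\le C\sum_{l\le l_t}e^{2\gamma Y_l^2}+B\qquad\text{for all }t\le T.$$

*Proof:* Consider a good Phase 2 timestep $t$ in epoch $l$. We apply (1) at a point near $z$ at which the score $\eta_t$ is small.

Maximize the concave log-likelihood over $z+S(z)$. Its gradient is $P_{S(z)}\eta_t$. By (7), there is a maximizer $z+w$ with
$$P_{S(z)}\eta_t(z+w)=0,\qquad\|w\|\le CZ_t/\sqrt t.$$
By (5) and the Cauchy–Schwarz inequality,
$$\sum_{s<t}\|P_{K(z)}u_s\|\le C\sqrt{tG_{t-1}}\le Ct^{0.9}.\tag{9}$$
Hence
$$\|\eta_t(z+w)\|\le\sqrt t+Ct^{0.9}\|w\|\le2\sqrt t,\qquad \frac{\|\xi_l(z+w)\|}{\sqrt l}\le Y_l+\sqrt l\,\|w\|\le Y_l+1.$$
Now (1) gives $D_{U_t}(u_t,z+w)\le C\delta_te^{2\gamma Y_l^2}$.

We also have $D_{U_t}(u_t,z+w)\ge D_{U_t}(u_t,z)-(u_t-u_t^*)^Tw$. Lemma III.1(a), applied to $2w$, therefore yields
$$D_{U_t}(u_t,z)\le2D_{U_t}(u_t,z+w)+F_{U_t}(2w).$$
Sum over timesteps, counting a constant for each Phase 1 or bad timestep. This proves the inequality with
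$$B=C\sigma+\sum_{t\le T}F_t^*(CZ_t/\sqrt t).$$

To bound $B$, we show that for any fixed $C_1$ and all $j\ge1$,
$$\Big\|\sum_{t\le T}F_t^*\Big(\frac{C_1(j+Z_t)}{\sqrt t}\Big)\Big\|_{40}\le Cj^2\Gamma_T.\tag{10}$$
For an integer $i\ge1$, group the timesteps into blocks of length $i^2$, and use $\mu_z(r)\le2r$ on the first block. This gives $\sum_{t\le T}\mu_z(i/\sqrt t)\le5i^2\Gamma_T$. By Lemma III.1(c), the conditional mean of the $t$-th term of (10) is at most
$$2n\sum_{i\ge1}\mathbf 1\{Z_t\ge i-1\}\,\mu_z\big(C(j+i)/\sqrt t\big).$$
The sum of these means has $L^{40}$ norm at most $C\Gamma_T\sum_ie^{-(i-1)^2/80}(j+i)^2$. Each term of (10) is at most $Cj$, so (6) completes the proof. $\square$

Let $l_0=\lceil C_0\Psi_T\rceil$, where $C_0$ is a large constant chosen below. Define
$$Q=\sup_{l\ge1}\ e^{2\gamma Y_l^2}\min\{l/l_0,\ l_0/l\}^{1/4}.$$
On each range $2^kl_0\le l\le2^{k+1}l_0$, with $k\in\mathbb Z$, we have $P(\max Y_l^2\ge x)\le2e^{-x/4}$. Summing over $k$ gives $\|Q\|_{40}\le C$. Lemma IV.2 now implies
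$$G_t\le CQ\,m\,(m/l_0)^{1/4}+B,\qquad m=\max\{l_t,l_0\}.\tag{11}$$

**Lemma IV.3.** For typical $z$ and $T\ge2$, the ratio $\lambda=\max\{1,L/l_0\}$ satisfies $\|\lambda\|_{10}\le C$.

*Proof:* Each completed epoch has total charge at least 1. Hence
$$L\le l_0+\sigma+1+{\sum}'\delta_t,\tag{12}$$
where $\sum'$ runs over good Phase 2 timesteps $t\le T$ in good epochs $l\ge l_0$.

We bound $\delta_t$ by trying the arm $u_t^*$, whose regret under $z+v$ is at most $\min\{1,F_{U_t}(v)\}$. Split the vectors $v$ into shells $j-1\le q_t(z+v)<j$, for $j\ge1$.

Suppose first that $K(z)=\{0\}$. By (7), vectors in shell $j$ satisfy $\min\{\|v\|,1\}\le r_j$, where $r_j=C(j+Z_t)/\sqrt t$. Therefore
$$\delta_t\le\sum_{j\ge1}e^{-\gamma(j-1)^2}\big(F_t^*(r_j)+r_j^4\big).$$
The terms $r_j^4$ are summable over $t$ in $L^{40}$. So (10) and (12) give $\|L\|_{40}\le Cl_0$.

Now suppose that $K(z)\ne\{0\}$, and write $\Phi=\Phi_T(z)$. By (8), vectors in shell $j$ satisfy $\min\{\|v\|,1\}\le r_j$, where now $r_j=C(j+Y_l)/\sqrt l$. If $r_j<1$, the mean value theorem and (9) give
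$$v_S^T\big(\eta_t(z)-\eta_t(z+v)\big)\ge ct\|v_S\|^2-C\|v_S\|\,r_j\sqrt{tG_{t-1}}.$$
The left side is at most $\|v_S\|\sqrt t\,(j+Z_t)$. Thus
$$\|v_S\|\le r_j':=C\big(j+Z_t+r_j\sqrt{G_{t-1}}\big)/\sqrt t.$$
Use $F_{U_t}(v)\le F_{U_t}(2v_K)+F_{U_t}(2v_S)$, Lemma III.1(c) and the definition of $\Phi$. We obtain
$$E_t\delta_t\le C\sum_{j\ge1}e^{-\gamma(j-1)^2}\Big(\frac\Phi Te^{C\Phi r_j^2}+r_j'^2\Big).$$
The first term also covers shells with $r_j\ge1$, because $\Phi\ge c\log T$.

Choose $C_0$ so large that the exponent $C\Phi r_j^2$ is at most $\frac\gamma2(j^2+Y_l^2)\,l_0/l$. By the definition of $Q$,
$$e^{\gamma Y_l^2l_0/(2l)}\le CQ,\qquad1+Y_l^2\le CQ\lambda^{1/4}.$$
By (11), $G_{t-1}/l\le CQ\lambda^{1/4}+B/l_0$. Summing over shells therefore gives the pathwise bound
$$E_t\delta_t\le\frac{CQ\Phi}T+\frac Ct\Big(1+Z_t^2+Q\,(Q+B/l_0)\,\lambda^{1/2}\Big).$$
Insert this into (6) and (12), and divide by $l_0\ge c(\Phi+\log T)$. The result is $\lambda\le\Xi\lambda^{1/2}$, where
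$$\Xi=C\Big(1+\sigma+\zeta+Q^2+\frac{QB}{l_0}+\frac1{\log T}\sum_{t\le T}\frac{Z_t^2}t\Big).$$
Thus $\lambda\le\Xi^2$, and $\|\Xi\|_{20}\le C$. $\square$

**Theorem IV.4.** For every distribution of $U$ and almost every $z$, there is a constant $C$ such that Algorithm 1 satisfies
$$R_T(z)\le C\,\Psi_T(z)\qquad\text{for all }T\ge1.$$

*Proof:* Let $z$ be typical. By (11), $G_T\le CQl_0\lambda^{5/4}+B$. Take expectations, and use Lemma IV.3 and Hölder's inequality. $\square$

### B. Lower-bound Results

We now consider an arbitrary policy, which may depend on the distribution of $U$. The main case is that in which $K(z)\ne\{0\}$ and $z$ is not gapped. The argument has three steps.

- By (5), a policy with small regret at $z$ learns little in the directions of $K(z)$. It must then have large regret at one of two nearby vectors.
- The rate $\Phi_T$ at those vectors is too small to account for that regret.
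- By Lemma III.2, both vectors can be found in any set of positive measure on which the policy is supposed to beat $\Phi_T$.

**Lemma IV.5.** Let $z,y_+,y_-$ lie in a fixed bounded set, and define
$$I_\pm=\tfrac18E_z\sum_{s\le T}\big(u_s^T(y_\pm-z)\big)^2 .$$
At each timestep $t\le T$, the expected regrets under $y_+$ and $y_-$ sum to at least
$$c\,\big[h(y_+)+h(y_-)-h(y_++y_-)\big]\,e^{-I_+-I_-}.$$

*Proof:* Every $u\in U$ satisfies
$$D_U(u,y_+)+D_U(u,y_-)\ge h_U(y_+)+h_U(y_-)-h_U(y_++y_-).$$
Let $p,p_+,p_-$ be the densities of the history before timestep $t$ under $z,y_+,y_-$. The set $U_t$ is independent of that history, and the conditional law of $u_t$ does not depend on the preference vector. So the two regrets sum to at least $c$ times the bracket times $\int\min\{p_+,p_-\}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\int\min\{p_+,p_-\}\ge\tfrac12\Big(\int\sqrt{p_+p_-}\Big)^2\ge\tfrac12e^{-\mathrm{KL}(p\|p_+)-\mathrm{KL}(p\|p_-)}.$$
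Since $f'\le1/4$, the divergence between $\mathrm{Ber}(f(a))$ and $\mathrm{Ber}(f(b))$ is at most $(a-b)^2/8$. The chain rule gives $\mathrm{KL}(p\|p_\pm)\le I_\pm$. $\square$

If $z$ is typical and $y_\pm=z\pm v+w_\pm$ with $v\in K(z)$, then (5) gives
$$I_\pm\le C\|v\|^2R_T(z)+T\|w_\pm\|^2.\tag{13}$$

**Lemma IV.6.** If $z$ is typical and $K(z)\ne\{0\}$, every consistent policy has $\liminf_T R_T(z)/\log T>0$.

*Proof:* Fix $v\in K(z)$ with $F_z(v)>0$, and take $y_\pm=z\pm v$. Lemma IV.5 and (13) give $cTe^{-CR_T(z)}\le O(T^a)$ for some $a<1$. $\square$

Now fix a regular set $\mathcal E$ and a typical $z\in\mathcal E$ that has $K(z)\ne\{0\}$ and is not gapped. We allow real horizons and index them by $N=\Phi_T(z)$. Given $N>0$, let $v_0$ maximize $F_z(v)e^{-N\|v\|^2}$ over $K(z)$, and put
$$\rho^2=N\|v_0\|^2,\qquad T=\frac{Ne^{\rho^2}}{F_z(v_0)},\qquad\Lambda=\log\frac{MT}{N^2}.$$
The horizon $T$ does not depend on the choice of maximizer. It is continuous, increasing and unbounded in $N$, and $\Phi_T(z)=N$.

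The bound $F_z(v_0)\le M\rho^2/N$ gives $e^\Lambda\ge e^{\rho^2}/\rho^2$. Also $\Lambda\le N\|v\|^2+O(1)$ for every $v\in K(z)$ with $F_z(v)>0$, and such $v$ can be arbitrarily short. Hence
$$\Lambda\ge1,\qquad\rho^2\le2\Lambda,\qquad\Lambda/N\to0,\qquad v_0\to0\quad\text{as }N\to\infty.\tag{14}$$

**Lemma IV.7.** Let $N$ be large. Suppose $y=z+v+w\in\mathcal E$, where $v\in K(z)$, $w\in S(z)$, $\|v\|\le1.04\|v_0\|$ and $T\|w\|^2\le16M^3$. Then
$$\Phi_T(y)\le CNe^{0.8\rho^2}.$$

*Proof:* Put $H=e^{1.2\rho^2}$ and $\beta=HN/T$. If $\beta>1$, then $\Phi_T(y)\le\sqrt{MT}\le\sqrt{MHN}$, which suffices. Assume that $\beta\le1$, and define
$$\|x\|_*^2=N\|x_K\|^2+\|x_S\|^2/\beta .$$
For every $x$,
$$1.01^2N\|v+x_K\|^2\le1.2\rho^2+22N\|x_K\|^2.$$
Lemma III.1(e) and the definition of $N$ thus give
$$F_z(v+w+x)\le C\beta e^{C\|x\|_*^2}.\tag{15}$$
By Lemma III.1(b), $F_y(x)$ obeys a bound of the same form. Since $F_y$ is convex and vanishes at $0$, this improves to
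$$F_y(x)\le C\beta\|x\|_*e^{C\|x\|_*^2}.\tag{16}$$

We next control the angle between $K(y)$ and $K(z)$. For $x\in K(y)$,
$$\frac{\|x_S\|}M\le E|u^*(z)^Tx|=E|(u^*(y)-u^*(z))^Tx|\le C\beta\sqrt N\|x_K\|+4M\|y-z\|\,\|x_S\|.$$
The last inequality treats $x_S$ by (2). It treats $x_K$ by Lemma III.1(b) and (15), after rescaling $x_K$ to length $N^{-1/2}$. By (14), the last term can be absorbed on the left for large $N$. It follows that $\|x\|_*^2\le CN\|x\|^2$ on $K(y)$.

For $x\in K(y)$, (16) now reads
$$TF_y(x)\le CHN^{3/2}\|x\|e^{CN\|x\|^2}.$$
On the other hand, every $N'>0$ satisfies
$$N'e^{N'\|x\|^2}\ge N'^{3/2}\|x\|e^{N'\|x\|^2/2}.$$
So a sufficiently large constant multiple $N'$ of $NH^{2/3}$ is admissible in the definition of $\Phi_T(y)$. $\square$

Consider the cap
$$\mathcal V=\{v\in K(z):\ \|v\|\le1.04\|v_0\|,\ \ v^Tv_0\ge1.01\|v_0\|^2\}.$$
It fills a fixed positive fraction of the ball of radius $1.04\|v_0\|$ in $K(z)$. A *hard pair* for $N$ is a pair of points $y_\pm=z\pm v+w_\pm\in\mathcal E$ with $v\in\mathcal V$, $w_\pm\in S(z)$ and $T\|w_\pm\|^2\le16M^3$.

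**Lemma IV.8.** There is a $c>0$ such that, if $N$ is large and has a hard pair, then
$$\varepsilon:=\sup_{y\in\mathcal E}\frac{R_{\lceil T\rceil}(y)}{\Phi_{\lceil T\rceil}(y)}\ge c.$$

*Proof:* By Lemma III.1(d) and (e), the bracket in Lemma IV.5 is
$$F_z(v+w_+)+F_z(-v+w_-)-2F_z\Big(\frac{w_++w_-}2\Big)\ge F_z(v_0)-\frac CT\ge\frac{Ne^{\rho^2}}{2T}.$$
Since $R_{\lceil T\rceil}(z)\le2\varepsilon N$, (13) gives $I_\pm\le C\varepsilon\rho^2+C$. Sum Lemma IV.5 over the timesteps and apply Lemma IV.7:
$$cNe^{(1-C\varepsilon)\rho^2}\le R_{\lceil T\rceil}(y_+)+R_{\lceil T\rceil}(y_-)\le C\varepsilon Ne^{0.8\rho^2}.$$
This is impossible when $\varepsilon$ is below a fixed constant. $\square$

The term $\Gamma_T$ accumulates over many time scales and needs a separate argument.

**Lemma IV.9.** Let $\mathcal E$ be a regular set of positive measure on which $\Gamma_T\to\infty$. Then $R_T/\Gamma_T$ does not tend to zero uniformly on $\mathcal E$.

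*Proof:* Suppose that it does. Put
$$g_k(z)=4^k\mu_z(2^{-k})\le M,\qquad s_k(z)=\sum_{i=0}^kg_i(z).$$
Then $\Gamma_T\le C(1+s_k)$ for $T<4^{k+1}$. Let $b_k(y)$ be the expected regret under $y$ during the timesteps $4^k\le t<4^{k+1}$.

Choose $\mathcal E'\subseteq\mathcal E$ of positive measure such that the density of $\mathcal E$ in small balls around its points tends to one uniformly. Let $z\in\mathcal E'$ and $r=2^{-k}$, with $k$ at least a large constant $k_0$. By Lemma III.1(d), a fixed fraction of the vectors with $\|v\|\le2r$ satisfy both $F_z(v)\ge\mu_z(r)$ and $z\pm v\in\mathcal E$. For these, Lemma IV.5 applies with $I_\pm\le2$ and gives
$$b_k(z+v)+b_k(z-v)\ge cg_k(z).$$
By Lemma III.1(b), $\mu_{z\pm v}(r')\le2\mu_z(4r')$ for all $r'\ge r$. Hence $s_k(z\pm v)\le32s_k(z)+2M$. For every $a\ge M$, we conclude that
$$g_k(z)\mathbf 1\{s_k(z)\le a\}\le\frac C{r^n}\int_{y\in\mathcal E,\ \|y-z\|\le2r}b_k(y)\mathbf 1\{s_k(y)\le34a\}\,dy.$$
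Integrate over $z\in\mathcal E'$ and sum over $k\ge k_0$:
$$\big(a-(k_0+1)M\big)\operatorname{vol}(\mathcal E')\le C\int_{\mathcal E}\sum_kb_k(y)\mathbf 1\{s_k(y)\le34a\}\,dy.$$
The integrand is $R_{T(y)}(y)$ for a horizon with $\Gamma_{T(y)}(y)\le Ca$. Since $g_k\le M$, this horizon tends to infinity with $a$, uniformly in $y$. The right side is therefore $o(a)$, a contradiction. $\square$

**Theorem IV.10.** Fix any distribution of $U$ and any consistent policy. For almost every $z$ with $\Psi_T(z)\to\infty$,
$$\limsup_{T\to\infty}\frac{R_T(z)}{\Psi_T(z)}>0.$$
Consistency is needed only at gapped $z$.

*Proof:* Lemmas III.4 and IV.6 cover gapped points. Suppose that $R_T/\Psi_T\to0$ on a set of other points of positive measure. By Egorov's theorem and Lemma III.4, that set contains a regular set $\mathcal E$ of positive measure of one of two kinds:

- $K(z)=\{0\}$ on $\mathcal E$, and $R_T/\Gamma_T\to0$ uniformly;
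- $K(z)\ne\{0\}$ on $\mathcal E$, and $R_T/\Phi_T\to0$ uniformly.

Lemma IV.9 excludes the first kind. For the second, choose a typical $z\in\mathcal E$ at which both parts of Lemma III.2 hold. By Lemma IV.8, it suffices to find hard pairs for arbitrarily large $N$.

*Case 1: $\rho^2\le\Lambda/3$ for arbitrarily large $N$.* Since $v_0\to0$, Lemma III.2(a) applies to both $v$ and $-v$ for some $v\in\mathcal V$. The resulting vectors $w_\pm$ have length at most $4M(N/T)e^{1.2\rho^2}$. Therefore
$$T\|w_\pm\|^2\le16M^3e^{2.4\rho^2-\Lambda}\le16M^3,$$
and we have a hard pair.

*Case 2: $\rho^2>\Lambda/3$ for all large $N$.* The function $\Lambda/N$ is positive and continuous, and tends to zero. For each large $j$, choose $N$ with $8\Lambda/N=r_j^2$, so that $N\to\infty$ with $j$. By (14) and the case assumption,
$$r_j/5\le\|v_0\|\le r_j/2.$$
Thus $\mathcal V$ fills a fixed fraction of the $r_j$-ball of $K(z)$. Lemma III.2(b) gives a hard pair with $w_\pm=0$. $\square$

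### C. Specialization to Finite and Infinite Arms

For a fixed set of arms, the lower bound holds along any sequence of horizons chosen in advance.

**Theorem IV.11.** Let $U$ be deterministic, let $n\ge2$, and let $T_j\to\infty$. Every consistent policy satisfies
$$\limsup_{j\to\infty}R_{T_j}(z)/\Psi_{T_j}(z)>0\qquad\text{for almost every }z.$$

*Proof:* Here $K(z)=u^*(z)^\perp\ne\{0\}$, and Lemma IV.6 covers gapped points. Almost every zero of $h$ is gapped. Indeed, the boundary of the convex set $\{h\le0\}$ is null, and $h$ vanishes near any zero in its interior. So if the claim fails, there is a regular set $\mathcal E$ of positive measure, with no gapped points and no zeros of $h$, on which $R_{T_j}/\Phi_{T_j}\to0$ uniformly.

Homogeneity of $h$ gives $\Phi_T(\lambda z)=\lambda^{-2}\Phi_{\lambda^3T}(z)$. Consequently, at horizon $T_j$ and uniformly on $\mathcal E$,
$$\sqrt{\Lambda/N}\asymp r_j(\theta):=\Big[\frac{\log\big(2+T_j/\Phi_{T_j}(\theta)^2\big)}{\Phi_{T_j}(\theta)}\Big]^{1/2},\qquad\theta=\frac z{\|z\|}.$$
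These radii tend to zero and depend only on the direction of $z$. We show that Lemma III.2(b) holds with the radii $Cr_j(\theta)$, along a subsequence.

Let $\chi_\theta\in L^1(\mathbb R)$ be the indicator of $\{s:e^s\theta\in\mathcal E\}$. For small $v\in K(\theta)$, write $\theta+v=e^\tau\theta'$ with $\|\theta'\|=1$. The set of $s$ for which $e^s\theta\in\mathcal E$ but $e^s(\theta+v)\notin\mathcal E$ has measure at most
$$\|\chi_{\theta'}-\chi_\theta\|_1+\|\chi_\theta(\cdot+\tau)-\chi_\theta\|_1 .$$
Since $h(\theta)\ne0$, the map $v\mapsto\theta'$ is a local diffeomorphism onto the sphere. Lebesgue's differentiation theorem for $L^1(\mathbb R)$-valued functions, together with continuity of translation, shows that the average of this bound over $\|v\|\le r$ tends to zero with $r$ for almost every $\theta$. Dominated convergence and passage to a subsequence give the required version of Lemma III.2(b).

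For almost every $z\in\mathcal E$ and each large $j$ in this subsequence, there is now a hard pair at horizon $T_j$. If $\rho^2\le\Lambda/3$, use Case 1 above. Otherwise $\|v_0\|\asymp r_j(\theta)$, and we use the density statement just proved. This contradicts Lemma IV.8. $\square$

**Corollary IV.12.** For every distribution of $U$ and almost every $z$, the optimal order $\Psi_T(z)$ is as follows.

| Best arms | Behavior of $h$ at $z$ | $\Psi_T(z)$ |
|---|---|---|
| $K(z)\ne\{0\}$ | $\nabla^2h(z)$ is nonzero on $K(z)$ | $\Theta(\sqrt T)$ |
| $K(z)\ne\{0\}$ | $\nabla^2h(z)$ is zero on $K(z)$, and $z$ is not gapped | $\omega(\log T)$ and $o(\sqrt T)$ |
| $K(z)\ne\{0\}$ | $z$ is gapped | $\Theta(\log T)$ |
| $K(z)=\{0\}$ | $\nabla^2h(z)\ne0$ | $\Theta(\log T)$ |
| $K(z)=\{0\}$ | $\nabla^2h(z)=0$ | $o(\log T)$ |

*Proof:* For the first row, take $\|v\|^2=1/\Phi_T$ in a direction of $K(z)$ with positive curvature. The definition of $\Phi_T$ gives $cT/\Phi_T\le e\Phi_T$, and Lemma III.4 gives the upper bound.

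In the second row, $F_z(v)\le\varepsilon\|v\|^2$ for all short $v\in K(z)$, whatever $\varepsilon>0$ is. So $N=\sqrt{\varepsilon T}$ is admissible for large $T$. The bound $\omega(\log T)$ follows from (14).

The third row is Lemma III.4. The last two follow from $\mu_z(r)\asymp r^2$ and $\mu_z(r)=o(r^2)$, respectively. $\square$

**Remark IV.13.** For $n\ge2$, a fixed finite set gives $\log T$ and the sphere gives $\sqrt T$. These are the two cases of [1]. If $U$ ranges over finitely many finite sets and the best arms span $\mathbb R^n$, then $\Psi_T$ is bounded.

Varying the stock can also remove the cost of curvature. Let $U$ be drawn uniformly from $k$ ellipsoids with support functions $\sqrt{z^TQ_iz}$, where $0\prec Q_i\preceq I$. Then $S(z)$ is spanned by $Q_1z,\ldots,Q_kz$, and the kernel of $\nabla^2h(z)$ is spanned by $z\notin K(z)$. If $k<n$, the optimal order is $\sqrt T$. If the vectors $Q_iz$ span $\mathbb R^n$ for some $z$, it is $\log T$ at almost every $z$.

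**Corollary IV.14.** For each $\alpha\in(0,1/2)$, some fixed infinite set $U\subset\mathbb R^2$ has $\Psi_T(z)=T^{\alpha+o(1)}$ at almost every $z$.

*Proof:* Let $s=2/\alpha-3>1$. For $k\ge1$ and odd $j$ with $0<j<2^k$, let $e_{k,j}$ be the unit vector at angle $\pi j/2^k$. Let $U$ consist of all sums $c\sum_{k,j}\pm2^{-ks}e_{k,j}$, where $c$ scales $U$ into the unit ball. Then
$$F_z(v)=2c\sum2^{-ks}|e_{k,j}^T(z+v)|,$$
where the sum is over those $(k,j)$ for which $e_{k,j}^Tz$ and $e_{k,j}^T(z+v)$ have opposite signs.

By the Borel–Cantelli lemma, almost every $z$ satisfies $|e_{k,j}^Tz|\ge c'2^{-k}k^{-2}$ for all $k,j$. For $\|v\|=r$, only levels with $2^{-k}\le r^{1-o(1)}$ can therefore contribute. Level $k$ contributes at most $C(1+r2^k)$ terms, each at most $Cr2^{-ks}$. Hence $F_z(v)\le r^{1+s-o(1)}$.

Conversely, $K(z)$ is transversal to $z$. For $v\in K(z)$, the segment from $z+v/4$ to $z+v/2$ thus crosses a line $e_{k,j}^\perp$ with $2^{-k}\ge c'r$. This gives $F_z(v)\ge c'r^{1+s}$. The definition of $\Phi_T$ now yields $\Phi_T(z)=T^{2/(3+s)+o(1)}$. $\square$

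## V. CONCLUSIONS

For every distribution of compact arm sets, we have identified the optimal order $\Psi_T(z)$ of the regret at almost every preference vector. One algorithm attains it using the fixed-basis exploration of [1] and a schedule set by the data. In its dependence on $T$, the near-optimality conjectured in [1] therefore holds far beyond finite sets and the sphere. The conjectured $\sqrt T$ lower bound for infinitely many arms holds, up to null sets, exactly where $h$ is curved in a direction that the best arms do not reveal.

Several questions remain. Our constants depend on $z$ and on the distribution, and we have not optimized their dependence on $n$. The results do not describe the exceptional null set of preference vectors. For random arm sets, we prove the lower bound at infinitely many horizons, but not along every prescribed sequence as in Theorem IV.11. It would also be useful to attain $\Psi_T$ with the small storage and computation of the original Two-Phase Algorithm.
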